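\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ninf}[1]{\lVert #1\rVert_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ts}{\theta^\star}
\newcommand{\Ts}{\Theta^\star}
\newcommand{\Td}{\Theta_{\mathrm{det}}}
\newcommand{\td}{\theta^{\mathrm{det}}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Err}{\mathrm{Err}}

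\title{Client-Wise Analysis of Decentralized SGD:\\
The Exact Role of Hessian Regularity and Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the worst-case error of the worst client of constant-step Decentralized SGD (DSGD) on $L$-smooth, $\mu$-strongly convex problems with bounded noise variance. The result covers every connected network with symmetric weights, every step size up to $1/(2L)$, heterogeneous clients with unequal noise levels, and every concave modulus of continuity $\omega$ of the Hessians. The error has two parts. The stochastic part is a self-consistent radius $r$, in whose definition $L$ is replaced by the effective curvature $\mu+\omega(r)$. The part due to heterogeneity does not depend on $\omega$, and involves the mixing time of the network. The same analysis improves the non-asymptotic bound of Versini, Mangold and Dieuleveut term by term, under weaker assumptions.
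\end{abstract}

\section{INTRODUCTION}

In decentralized learning, clients train a common model while exchanging messages only with their neighbors in a graph. The reference algorithm is Decentralized Stochastic Gradient Descent (DSGD), which alternates local gradient steps and neighborhood averaging \citep{nedic,lian}. No server collects the models when training stops, so a guarantee should apply to the model that each client actually holds.

\citet{versini} studied DSGD as a Markov chain and bounded the total error of the local iterates, for objectives with bounded third derivatives. Their theorem leaves three questions open. Its step size must shrink with the spectral gap. It controls a sum over clients, and gives no speed-up when applied to a single one. Finally, the third derivative only adds terms to the bound: the network noise is multiplied by the condition number even for quadratics. This factor is also present in the rates of \citet{koloskova} and in their refinement by \citet{takezawa}.

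We address these questions by computing the worst-case error itself. Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:det}, we characterize the largest bias that heterogeneity can cause at a client. It is the sum of a mixing-time term and a term proportional to $\sqrt{L/\mu}$. Quadratics attain it on every network.
\item In Section~\ref{sec:sto}, we characterize the error caused by noise, for each modulus of continuity $\omega$ of the Hessians. One formula covers quadratics, Lipschitz and H\"older Hessians, and functions that are only smooth. This gives our main result, the two-sided non-asymptotic bound of Theorem~\ref{thm:main}.
\item For the total error, Theorem~\ref{thm:total} improves the main theorem of \citet{versini} in its own setting. It removes the terms of order $\gamma^{3/2}$ and $\gamma^{5/2}$, and needs only two moments of the noise.
\item In Section~\ref{sec:ex}, we deduce the iteration complexity of constant-step DSGD on rings and expanders, with no logarithmic gap.
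\end{itemize}

\paragraph{Notations.}
We write $\nm{\cdot}$ for the Euclidean norm and its operator norm, and $\ninf{\cdot}$ for the maximum norm and its operator norm. For $w\in\R^m$, $\bar w$ is the mean of its entries. The relation $\le$ between vectors or matrices is entrywise, and $\preceq$ is the semidefinite order. $M^{\circ2}$ is the entrywise square of $M$, and $P=\frac1m\one\one^\top$. Matrices of size $m\times m$ act blockwise on $(\R^d)^m$. The symbols $c,C,\lesssim,\asymp$ refer to positive universal constants unless stated otherwise.

\section{PROBLEM SETTING}

\paragraph{Decentralized Learning.}
Let $\ts$ minimize $\frac1m\sum_{k=1}^m f_k$ over $\R^d$. Stack the local models as $\Theta=(\theta^{(k)})_{k\le m}$, and set $\Ts=(\ts,\dots,\ts)$, $\nabla F(\Theta)=(\nabla f_k(\theta^{(k)}))_k$ and $\varepsilon_t(\Theta)=(\varepsilon^{(k)}_t(\theta^{(k)}))_k$. All clients start at $\theta_0$ and run
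\begin{equation}\label{eq:dsgd}
\Theta_{t+1}=W\big(\Theta_t-\gamma(\nabla F(\Theta_t)+\varepsilon_{t+1}(\Theta_t))\big).\tag{DSGD}
\end{equation}

\paragraph{Assumptions.}
Throughout, $0<\mu\le L$ and $0<\gamma\le 1/(2L)$. We put $\kappa=L/\mu$ and $q=1-\gamma\mu$. Assumptions A1--A3 are always in force.

\begin{assumption}[Regularity]
Each $f_k$ is $C^2$, with $\mu I\preceq\nabla^2f_k\preceq LI$ and
$\nm{\nabla^2f_k(\theta)-\nabla^2f_k(\theta')}\le\omega(\nm{\theta-\theta'})$.
Here $\omega:[0,\infty)\to[0,L-\mu]$ is nondecreasing, and $\omega(r)/r$ is nonincreasing on $(0,\infty)$.
\end{assumption}
The choice $\omega\equiv L-\mu$ adds nothing to smoothness, and $\omega\equiv0$ gives quadratics. A third derivative bounded by $K_3$ gives $\omega(r)=\min(K_3r,L-\mu)$.

\begin{assumption}[Network]
$W$ is symmetric, has nonnegative entries and unit row sums, and $\lambda_2(W)<1$. We set $\Lambda=2\nm{(I-W)^\dagger W}$ and $\rho=\nm{W-P}$.
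\end{assumption}

\begin{assumption}[Noise]
The random maps $\varepsilon^{(k)}_t$ are centered and independent over $(t,k)$, with laws that do not depend on $t$. Almost surely, $\nabla f_k+\varepsilon^{(k)}_t$ is $L$-co-coercive. Moreover $\tau_2^2:=\E\nm{\varepsilon_1(\Ts)}^2<\infty$.
\end{assumption}
A map $\varphi$ is $L$-co-coercive if $\nm{\varphi(x)-\varphi(y)}^2\le L\ip{\varphi(x)-\varphi(y)}{x-y}$ for all $x,y$. A1--A3 are weaker than the assumptions of \citet{versini}. Client-wise results also need client-wise parameters $\zeta\ge0$ and $\sigma^2=(\sigma_k^2)_{k\le m}$.

\begin{assumption}[Local levels]
For all $k$, $\nm{\nabla f_k(\ts)}\le\zeta$ and $\E\nm{\varepsilon_1^{(k)}(\theta)}^2\le\sigma_k^2$, either {\rm(a)} for all $\theta$, or {\rm(b)} for $\theta=\ts$ only.
\end{assumption}

\paragraph{Network Operators.}
For a curvature $a\in[\mu,L]$, define
\[
G_a=\gamma\sum_{s\ge1}(1-\gamma a)^{s-1}W^s,\qquad
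R_a=G_a-\frac Pa,\qquad
N_a=\gamma^2\sum_{s\ge1}(1-\gamma a)^{s-1}(W^s)^{\circ2}.
\]
The matrix $G_a$ is the response of the network to a constant force, and $R_a$ is its disagreement part. The matrix $N_a$ maps noise levels to the variance accumulated over about $1/(\gamma a)$ steps.

\section{DETERMINISTIC ALGORITHM}\label{sec:det}

Without noise, \eqref{eq:dsgd} is a contraction, and converges to a point $\Td=(\td_k)_k$ that usually differs from $\Ts$ \citep{chen,vogels}. With $\zeta_\star=\nm{\nabla F(\Ts)}$, \citet{larsson} show that $\nm{\Td-\Ts}\le\gamma\kappa\Lambda\zeta_\star$ when $\gamma L\Lambda\le1$. This is the estimate used by \citet{versini}. We start from an energy bound that has no such restriction. Let
\[
\delta^0_k=\ip{\nabla f_k(\td_k)-\nabla f_k(\ts)}{\td_k-\ts}.
\]

\begin{lemma}\label{lem:energy}
With $g=\nabla F(\Ts)$,
\[
\mu\nm{\Td-\Ts}^2\le\sum_k\delta_k^0\le 9L\ip{g}{R_\mu R_Lg}\le4\gamma^2L\Lambda^2\zeta_\star^2 .
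\]
\end{lemma}

The resulting factor $\sqrt\kappa$ agrees with the small-step rates of \citet{koloskova}. To describe individual clients, define
\[
\sT=\ninf{R_\mu},\qquad
\sH^2=\sup\Big\{\tfrac1m\ip{g}{R_\mu R_Lg}:\ d\ge1,\ g\in(\R^d)^m,\ \max_k\nm{g_k}\le1\Big\},
\]
and
\begin{equation}\label{eq:B}
\sB=\zeta\,\big(\sT+\sqrt\kappa\,\sH\big).
\end{equation}

\begin{proposition}[Worst-case bias of the deterministic algorithm]\label{prop:det}
If $\max_k\nm{\nabla f_k(\ts)}\le\zeta$, then
\[
\max_k\nm{\td_k-\ts}^2+\ninf{G_\mu\delta^0}\lesssim\sB^2 .
\]
Conversely, for all $W,\gamma,\mu,L,\zeta$, there are quadratics satisfying these assumptions for which $\max_k\nm{\td_k-\ts}\gtrsim\sB$.
\end{proposition}

Both results are proved in Appendix~\ref{app:det}. The two terms of \eqref{eq:B} have different origins.

\emph{Role of the mixing time.} The number $\sT/\gamma$ is the largest absolute row sum of $\sum_s q^{s-1}(W^s-P)$. It is a discounted version of a classical mixing time of $W$ \citep{aldous}. On a bounded-degree expander with small $\gamma$, it has order $\log m$, although $\Lambda$ is bounded.

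\emph{Role of the condition number.} Clients with different Hessians can turn disagreement into a common displacement, which is larger by a factor $\sqrt\kappa$. This effect depends on the average disagreement, measured by $\sH$. The number $\sH^2$ is the value of a semidefinite program in the Gram matrix of $g$.

\section{STOCHASTIC ALGORITHM}\label{sec:sto}

For $\gamma\le\min(\frac1{\Lambda L},\frac1{10L})$, \citet[Theorem 4.6]{versini} state that
\begin{align}
\E\nm{\Theta_t-\Ts}^2\lesssim{}& q^t\psi_0+\frac{\gamma\tau_2^2+\gamma^{3/2}K_3B^{3/2}}{\mu m}+\gamma^2\kappa^2\Lambda^2\zeta_\star^2\nonumber\\
&+\frac{\gamma^2\rho^2}{1-\rho^2}\big(LB+\tau_2^2+\gamma^{1/2}K_3B^{3/2}+\gamma^2K_3^2B^2\big).\label{eq:source}
\end{align}
Here $\psi_0\ge\nm{\Theta_0-\Ts}^2$, $B=(\tau_4^2+\gamma^2L^2\kappa^2\Lambda^2\zeta_\star^2)/\mu$, and $\tau_4$ bounds the $L^4$ norm of $\varepsilon_1(\Ts)$. \citet{takezawa} replace $\rho^2/(1-\rho^2)$ by an average over the spectrum, in rates for the network average. \citet{vogels} allow step sizes that do not depend on the spectral gap. Neither of these two results improves with the regularity of the Hessians. \citet{liwai} do exploit Lipschitz Hessians, for the network average, with fourth moments and gap-dependent step sizes.

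\paragraph{DSGD as a Markov Chain.}
The iterates have a unique stationary law $\pi_\gamma$ with a finite second moment (\citealp[Proposition 4.1]{versini}; see also Lemma~\ref{lem:coupling}). For $\Theta\sim\pi_\gamma$ independent of $\varepsilon_1$, define $w,b\in\R^m$ by
\[
w_k=\E\nm{\varepsilon_1^{(k)}(\theta^{(k)})}^2,\qquad b_k=\nm{\E\theta^{(k)}-\td_k}.
\]
Let $\err_t=\max_k(\E\nm{\theta_t^{(k)}-\ts}^2)^{1/2}$, and let $\err_\infty$ be the same quantity under $\pi_\gamma$.

\paragraph{Variance of DSGD.}
The variance of each client obeys a bound that involves neither $L$ nor $\omega$.
\begin{proposition}\label{prop:var}
Under $\pi_\gamma$, $\E\nm{\theta^{(k)}-\E\theta^{(k)}}^2\le(N_\mu w)_k$ for every $k$.
\end{proposition}

\paragraph{Bias of DSGD.}
Nonlinearity acts through the mean. We call
\[
\ell(r)=\mu+\omega(r)\in[\mu,L]
\]
the \emph{effective curvature} at radius $r$.
\begin{proposition}\label{prop:bias}
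For every $r>0$, with $\ell=\ell(r)$,
\[
b\le r\one+\frac1{2r}N_\ell w+\frac{3\ell}{2r}G_\mu N_\ell w .
\]
\end{proposition}
The proof rests on two observations. By convexity, a fluctuation of variance $v$ pushes the mean outward at distance $r$ with a force of order at most $\omega(r)v/r$. Also, it suffices to count the noise of the last $1/(\gamma\ell)$ steps as fluctuation, and to treat older noise as part of the starting point.

Balancing the terms in Proposition~\ref{prop:bias} leads to
\begin{equation}\label{eq:S}
\Psi_a(w)=\ninf{N_\mu w}+a\ninf{G_\mu N_aw},\qquad
\sS=\inf\big\{r>0:\ \Psi_{\ell(r)}(\sigma^2)\le r^2\big\}.
\end{equation}
For $r'\ge r$ we have $\ell(r')\le\ell(r)r'/r$ and $N_{\ell(r')}\le N_{\ell(r)}$. Hence every $r>\sS$ satisfies the inequality in \eqref{eq:S}. This radius is attained.

\begin{proposition}\label{prop:lower}
For all $W,\gamma,\mu,L,\omega,\sigma$, there is a problem in dimension at most two that satisfies A1--A3 and A4(a) with $\zeta=0$, and has $\err_\infty\gtrsim\sS$. Its clients share one $C^\infty$ objective, and its noise is additive and Gaussian.
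\end{proposition}
These three propositions are proved in Appendix~\ref{app:sto}.

\paragraph{Non-Asymptotic Bounds.}
Fix $W,\gamma,\mu,L,\omega,\sigma,\zeta$ and one version of A4. Let $\Err_t(D)$ be the supremum of $\err_t$ over all dimensions, all problems satisfying A1--A4, and all $\theta_0$ with $\nm{\theta_0-\ts}\le D$. Put
\[
\eta_s=\max_{k,j}(W^s)_{kj}-\frac1m\in[0,\rho^s],\qquad \sZ=\sum_{s\ge1}q^{s-1}\eta_s .
\]

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Assume A4(a), or assume A4(b) and $\gamma^2L^2\sZ\le c$. Then, for all $t\ge0$ and $D\ge0$,
\[
\max\big\{q^tD,\ c\,(1-q^{t/2})(\sS+\sB)\big\}\ \le\ \Err_t(D)\ \le\ q^{t/2}D+C\,(\sS+\sB).
\]
The supremum of $\err_\infty$ over the same problems is of order $\sS+\sB$.
\end{theorem}

For $t\ge1/(\gamma\mu)$, the two sides differ only by universal factors and by a factor two in the exponent. Under A4(a), the network places no restriction on the step size. Under A4(b), it suffices that $\gamma L\le\sqrt{c(1-\rho)}$, whereas \eqref{eq:source} requires $\gamma L\lesssim1-\lambda_2(W)$.

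The next result concerns the total error and does not use A4. Let
\[
\mathsf z_k=\sum_{s\ge1}q^{s-1}\Big((W^{2s})_{kk}-\frac1m\Big)\le\frac{\rho^2}{1-\rho^2}.
\]

\begin{theorem}\label{thm:total}
Let $\omega(r)=\min(K_3r,L-\mu)$ and $\gamma\le\min(\frac1{\Lambda L},\frac1{2L})$. Then
\[
\E\nm{\Theta_t-\Ts}^2\lesssim q^t\nm{\Theta_0-\Ts}^2+\frac{\gamma\tau_2^2}{\mu m}+\gamma^2\kappa\Lambda^2\zeta_\star^2
+\mathcal V\min\Big\{\kappa,\ 1+\frac{K_3^2\mathcal V}{\mu^2m}\Big\},
\]
where $\mathcal V=\gamma^2(\tau_2^2+\gamma^2L^2\Lambda^2\zeta_\star^2)\max_k\mathsf z_k$. Under A4(a), one may instead take $\mathcal V=\gamma^2\sum_k\mathsf z_k\sigma_k^2$.
\end{theorem}

Since $\kappa\mathcal V\le\gamma^2LB\rho^2/(1-\rho^2)$, this implies \eqref{eq:source}, even after deleting from \eqref{eq:source} every term that contains $K_3$. For equal noise levels, the branch $\kappa$ of the minimum corresponds to the spectral average of \citet{takezawa}. The other branch removes the factor $\kappa$, at the price of a term of order $\gamma^4$. Both theorems are proved in Appendix~\ref{app:na}.

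\section{COMPLEXITY ON RINGS AND EXPANDERS}\label{sec:ex}

We now take all $\sigma_k$ equal to a scalar $\sigma$. The \emph{ring} has $m\ge4$ clients and weights $1/3$. An \emph{expander} has at most $d_0$ nonzero entries per row, $\rho\le\rho_0<1$ and $m\ge2(d_0+1)$. For expanders, constants may depend on $d_0$ and $\rho_0$.

Let $T(\epsilon)$ be the smallest $t$ for which some $\gamma\le1/(2L)$ gives $\Err_t(D)\le\epsilon$ under A4(a).

\begin{corollary}\label{cor:ex}
Put $\hat\sigma=\sigma/(\mu\epsilon)$, $\hat\zeta=\zeta/(\mu\epsilon)$ and $\kappa_\epsilon=1+\omega(\epsilon)/\mu\le\kappa$. Suppose that $D\ge4\epsilon$, and that $\hat\zeta$ is zero or exceeds a large enough constant. Then
\[
\frac{T(\epsilon)}{\log(D/\epsilon)}\asymp\kappa+\frac{\hat\sigma^2}m+
\begin{cases}
\kappa_\epsilon^{1/3}\hat\sigma^{4/3}+m^2\min\{\sqrt\kappa\,\hat\zeta,\ \hat\zeta^2\}&\text{on the ring},\\[2pt]
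\kappa_\epsilon^{1/2}\hat\sigma+(\sqrt\kappa+\log m)\,\hat\zeta&\text{on an expander}.
\end{cases}
\]
\end{corollary}

The cost of network noise thus depends only on how much the Hessians vary at the scale of the target accuracy. With a bounded third derivative, $\kappa_\epsilon\le2$ as soon as $K_3\epsilon\le\mu$. No regularity of the Hessians reduces the worst-case cost of heterogeneity.

\section{CONCLUSION}

The worst-case error of the worst client of DSGD is of order $\sS+\sB$. Noise enters through the effective curvature $\mu+\omega(\sS)$. Heterogeneity enters through the mixing time, and through an average disagreement amplified by $\sqrt\kappa$.

Our lower bounds concern DSGD with a constant step size, and not other algorithms. We do not claim that Theorem~\ref{thm:total} is sharp on every network. We also do not know whether the condition $\gamma^2L^2\sZ\le c$ is needed when the noise is bounded only at the optimum.

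\clearpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

Appendix~\ref{app:det} treats the deterministic algorithm, and Appendix~\ref{app:sto} the stationary law. Appendix~\ref{app:na} proves the two theorems and the corollary. All three use the elementary matrix facts collected in Appendix~\ref{app:mat}.

\section*{Additional Related Work}

\paragraph{Bounds for Individual Clients.}
\citet{chen} propagate a vector of client-wise errors through $W$, and we use this device throughout. \citet{duchi} control individual clients in dual averaging through the total variation mixing of $W$. Up to normalization, the mean of $N_a\one$ is the inverse of the effective number of neighbors of \citet{vogels}.

\paragraph{Markov Chain Analyses.}
The study of the stationary bias and variance through a synchronous coupling follows \citet{ddb} and \citet{versini}. Resampling one innovation to measure its influence is standard for time series \citep{wu}.

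\paragraph{Local SGD.}
Third-order smoothness is known to reduce the bias of Local SGD \citep{yuanma,glasgow}. The lower bounds of \citet{woodworth} and \citet{glasgow} create drift from non-quadratic objectives and from unequal Hessians. Our lower bounds use these two mechanisms, with constructions adapted to an arbitrary $W$ and $\omega$.

\section{DETERMINISTIC DECENTRALIZED GRADIENT DESCENT}\label{app:det}

Write $x=\Td-\Ts$, $g=\nabla F(\Ts)$ and $h=\nabla F(\Td)-g$. Then $Pg=0$, and the fixed-point equation is
\begin{equation}\label{eq:fp}
x=W(x-\gamma g-\gamma h),\quad\text{or equivalently}\quad x=-G_\mu(g+h-\mu x).
\end{equation}
By A1, $\max(\mu\nm{x_k}^2,\nm{h_k}^2/L)\le\delta_k^0\le L\nm{x_k}^2$ and $\nm{h_k-\mu x_k}\le L\nm{x_k}$.

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
The first inequality is strong convexity. In coordinates indexed by an orthonormal eigenbasis of $W$ acting on $(\R^d)^m$,
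\[
\ip hx\le3\ip hx-\mu\nm x^2-\nm h^2/L=\sum_iE_i,\qquad E_i=3h_ix_i-\mu x_i^2-h_i^2/L .
\]
If the eigenvalue $\lambda$ is $1$, then $g_i=h_i=0$. If it is $0$, then $x_i=0$. In both cases $E_i\le0$. Otherwise $\nu x_i=-(g_i+h_i)$ with $\nu=(1-\lambda)/(\gamma\lambda)$, and Lemma~\ref{lem:mat}(a) leaves three cases:
\begin{align*}
0<\nu\le L:&\quad E_i\le-3g_ix_i-(\nu+\mu)x_i^2\le\frac{9g_i^2}{4(\nu+\mu)},\\
\nu>L:&\quad E_i\le-\frac{3g_ih_i}{\nu}-\frac{h_i^2}L\le\frac{9Lg_i^2}{4\nu^2},\\
\nu\le-4L:&\quad E_i\le-\frac{3g_ih_i}{\nu}-\frac{h_i^2}{4L}\le\frac{9Lg_i^2}{\nu^2}.
\end{align*}
Each bound is at most $9Lg_i^2/((\nu+\mu)(\nu+L))$, which proves the second inequality. The third follows from $|\nu+a|\ge\frac34|\nu|$ for $a\in[\mu,L]$, and from $1/|\nu|\le\gamma\Lambda/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}, upper bound]
Let $U=(\nm{x_k}^2)_k+\frac12G_\mu\delta^0$. Lemma~\ref{lem:energy} gives
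\begin{equation}\label{eq:avgdet}
\nm x^2/m\le\overline{\delta^0}/\mu\le9\sB^2,\qquad\text{so}\qquad\bar U\le14\sB^2 .
\end{equation}

Suppose first that $\sT<\gamma/4$, so that $L\sT\le1/8$. By \eqref{eq:fp}, $x=Px-R_\mu(g+h-\mu x)$. Hence
$\max_k\nm{x_k}\le3\sB+\zeta\sT+\frac18\max_k\nm{x_k}$. Also
$\ninf{G_\mu\delta^0}\le\overline{\delta^0}/\mu+L\sT\max_k\nm{x_k}^2$. The claim follows.

Now let $\sT\ge\gamma/4$ and $n=\lceil4\sT/\gamma\rceil\le8\sT/\gamma$. We have
\[
\nm{x_k-\gamma h_k}^2\le\nm{x_k}^2-\tfrac32\gamma\delta_k^0\le q\nm{x_k}^2-\tfrac\gamma2\delta^0_k .
\]
Apply Jensen's inequality to \eqref{eq:fp}, and add half of the identity $G_\mu\delta^0=W(\gamma\delta^0+qG_\mu\delta^0)$. This gives
\[
U\le qWU+\big(2\gamma\zeta\ninf U^{1/2}+\gamma^2\zeta^2\big)\one .
\]
Iterate $s$ times and average over $s=1,\dots,n$. By Lemma~\ref{lem:mat}(b) and $n\gamma\zeta\le8\sB$,
\[
\ninf U\le\bar U+\tfrac12\ninf U+16\sB\ninf U^{1/2}+64\sB^2 .
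\]
Thus $\ninf U\lesssim\sB^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}, lower bound]
By scaling, take $\zeta=1$. Suppose that $g,p,x$ satisfy
\begin{equation}\label{eq:real}
Pg=0,\qquad \nm{g_k}\le1,\qquad x=-G_\mu(g+p),\qquad \nm{p_k}^2\le(L-\mu)\ip{p_k}{x_k}\quad\text{for all }k.
\end{equation}
Set $A_k=\mu I+p_kp_k^\top/\ip{p_k}{x_k}$, or $A_k=\mu I$ if $p_k=0$. Then $\mu I\preceq A_k\preceq LI$ and $A_kx_k=\mu x_k+p_k$. By \eqref{eq:fp}, the objectives $f_k(\theta)=\frac12\ip\theta{A_k\theta}+\ip{g_k}\theta$ have $\ts=0$ and $\Td=x$. It therefore suffices to solve \eqref{eq:real} with a large $x$.

Let $\mathsf s$ be the sign vector of a row of $R_\mu$ with the largest absolute sum. Taking $p=0$ and $g=\frac12(I-P)\mathsf s$ gives $\ninf x\ge\sT/2$. We may now assume that $\kappa\sH^2>C_1\sT^2$, for a large universal $C_1$. Lemma~\ref{lem:mat}(a) gives $\sH^2\le2\sT^2$, so $\kappa\ge2$. Put $\beta=(L-\mu)/2\ge L/4$ and $a=\mu+\beta$.

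\emph{Step 1: a surplus on average.}
Centering and halving a near-maximizer in the definition of $\sH$, we get $g$ with $Pg=0$, $\nm{g_k}\le1$ and $\frac1m\ip g{R_\mu R_Lg}\ge\sH^2/5$. Define
\[
p'=-\tfrac\beta2R_ag,\qquad x'=-G_\mu(g+p')=-\tfrac12(R_\mu+R_a)g,\qquad e_k=-\tfrac12\ip{p'_k}{(R_\mu g)_k}.
\]
Then $\ip{p'_k}{x'_k}=\nm{p_k'}^2/\beta+e_k$. By Lemma~\ref{lem:mat}(a),
\[
\bar e=\frac\beta{4m}\ip g{R_\mu R_ag}\gtrsim L\sH^2 .
\]
Let $r_0^2=\bar e/(2\mu)\gtrsim\kappa\sH^2$. For $C_1$ large enough, $r_0\ge4\sT$.

The same lemma gives $\nm{p'_k}\le\min(1,\beta\sT)$, and so $|e_k|\le\frac\sT2\nm{p_k'}\le\frac\sT2$. It also gives
$R_\mu^2=R_\mu R_a(I+\beta R_\mu)\preceq(1+\beta\sT)R_\mu R_a$. Therefore
\[
\overline{e^2}\le\min(1,\beta\sT)^2(1+\beta\sT)\,\bar e/\beta\le2\sT\bar e .
\]

\emph{Step 2: spending the surplus on a new coordinate.}
In this step, products and quotients of vectors are entrywise. Consider the compact convex set
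\[
\mathcal K=\{\xi\in\R^m:\ \ninf\xi\le\tfrac12,\ \overline{|e\xi|}\le\bar e/4\}.
\]
For $\xi\in\mathcal K$, put $e^\xi=e/(\one+\xi)$. Since $|e^\xi-e|\le2|e\xi|$, we have $r_\xi^2:=\overline{e^\xi}/\mu\ge r_0^2$. Let $\xi^+=R_\mu e^\xi/r_\xi^2$. Using $|e^\xi|\le2|e|$, the Cauchy--Schwarz inequality and $\nm{R_\mu}\le\sT$,
\[
\ninf{\xi^+}\le\frac{\sT^2}{r_0^2}\le\frac1{16},\qquad
\overline{|e\xi^+|}\le\frac{2\sT\,\overline{e^2}}{r_0^2}\le\frac{4\sT^2\bar e}{r_0^2}\le\frac{\bar e}4 .
\]
By Brouwer's theorem, the continuous map $\xi\mapsto\xi^+$ has a fixed point $\xi\in\mathcal K$. Set
\[
x''=r_\xi(\one+\xi),\qquad p''=-e^\xi/r_\xi=-e/x'' .
\]
Since $G_\mu=P/\mu+R_\mu$, we have $x''=-G_\mu p''$. Moreover $x_k''\ge r_0/2$, so $|p_k''|\le\nm{p_k'}$.

Append this coordinate: take $x_k=(x_k',x_k'')$ and $p_k=(p_k',p_k'')$, and replace $g_k$ by $(g_k,0)$. Then
\[
\ip{p_k}{x_k}=\nm{p_k'}^2/\beta\ge\nm{p_k}^2/(L-\mu).
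\]
Thus \eqref{eq:real} holds, and $\nm{x_k}\ge r_0/2\gtrsim\sqrt\kappa\,\sH\gtrsim\sB$ for every $k$.
\end{proof}

\section{DECENTRALIZED STOCHASTIC GRADIENT DESCENT}\label{app:sto}

\subsection{Convergence of DSGD}

\begin{lemma}\label{lem:coupling}
Consider two square-integrable runs that use the same fresh noise at step $t+1$. Let $\mathsf d_t\in\R^m$ list the $L^2$ distances between their local iterates. Then $\mathsf d_{t+1}\le\sqrt q\,W\mathsf d_t$. Consequently $\pi_\gamma$ exists and is unique, and
\begin{equation}\label{eq:transfer}
|\err_t-\err_\infty|\le q^{t/2}\big(\nm{\theta_0-\ts}+\err_\infty\big).
\end{equation}
\end{lemma}
\begin{proof}
By A3, one local stochastic step from $\theta$ and $\theta'$ yields a mean squared distance of at most
\[
\nm{\theta-\theta'}^2-\gamma(2-\gamma L)\ip{\nabla f_k(\theta)-\nabla f_k(\theta')}{\theta-\theta'}\le q\nm{\theta-\theta'}^2 .
\]
Minkowski's inequality handles the averaging step. Since $\nm W=1$, the Markov kernel contracts the complete $2$-Wasserstein space, and so has a unique fixed point there. Coupling with a stationary run and using $\ninf W=1$ gives \eqref{eq:transfer}.
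\end{proof}

\subsection{Variance and Bias of DSGD}

In this subsection $\Theta_0\sim\pi_\gamma$. Put $X_t=\Theta_t-\Td$ and $h_k(x)=\nabla f_k(\td_k+x)-\nabla f_k(\td_k)$, so that
\begin{equation}\label{eq:X}
X_{t+1}=W\big(X_t-\gamma h(X_t)-\gamma\varepsilon_{t+1}(\Theta_t)\big).
\end{equation}
Let $Y_t=\E[X_t\mid X_0]$ and $v_t=(\E\nm{X_t^{(k)}-Y_t^{(k)}}^2)_k$. Then $v_0=0$ and
\begin{equation}\label{eq:Y}
Y_{t+1}=W\big(Y_t-\gamma\E[h(X_t)\mid X_0]\big).
\end{equation}

We use the Efron--Stein inequality \citep{efron,steele}. If a square-integrable vector $Z$ is a function of finitely many independent variables, and $Z^i$ is obtained by resampling the $i$-th one, then $\E\nm{Z-\E Z}^2\le\frac12\sum_i\E\nm{Z-Z^i}^2$.

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Resample $\varepsilon_i^{(j)}$, where $1\le i\le t$. At time $i$, this moves client $k$ by $\gamma W_{kj}\sqrt{2w_j}$ in $L^2$. By Lemma~\ref{lem:coupling}, it moves client $k$ at time $t$ by at most $\gamma q^{(t-i)/2}(W^{t-i+1})_{kj}\sqrt{2w_j}$. The Efron--Stein inequality, applied conditionally on $X_0$, gives
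\begin{equation}\label{eq:v}
v_t\le\gamma^2\sum_{s=1}^tq^{s-1}(W^s)^{\circ2}w .
\end{equation}
Coupling with a run from an independent stationary starting point shows that $Y_t\to\E X_0$ in $L^2$. Letting $t\to\infty$ in \eqref{eq:v} concludes.
\end{proof}

The next lemma restarts the conditional mean after a geometric time.

\begin{lemma}\label{lem:renew}
Let $(y_t)_{t\ge0}$ be a bounded sequence in $\R_+^m$, let $\alpha,\beta\ge0$, and let $e\in\R^m$. Suppose that for all $t\ge0$,
\[
y_{t+1}\le W(qy_t+\gamma\alpha v_t-\gamma e),\qquad y_0\le y_t+\beta v_t .
\]
Then, for all $a\in[\mu,L]$, the vector $Q=G_\mu\big((\alpha+\beta a)N_aw-e\big)$ satisfies $Q\ge0$ and $y_0\le Q+\beta N_aw$.
\end{lemma}
\begin{proof}
Let $p=1-\gamma a$ and $\hat y=\gamma a\sum_{t\ge1}p^{t-1}y_t$, and define $\hat v$ in the same way. Then $y_0\le\hat y+\beta\hat v$, and \eqref{eq:v} gives $\hat v\le N_aw$. Summing the recursion with weights $\gamma ap^t$, $t\ge0$, yields
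\[
\hat y\le W\big(q(\gamma ay_0+p\hat y)+\gamma\alpha p\hat v-\gamma e\big)\le qW\hat y+\gamma W\big((\alpha+\beta a)N_aw-e\big).
\]
The matrix $(I-qW)^{-1}$ has nonnegative entries, so $0\le\hat y\le Q$.
\end{proof}

The modulus $\omega$ enters the upper bounds only through the following inequality. Fix $r>0$ and let $\psi(x)=\sqrt{r^2+\nm x^2}-r$. This function is convex, with $\psi(0)=0$, $\nabla^2\psi\preceq I/r$ and $\nm x\le r+\psi(x)$.

\begin{lemma}\label{lem:step}
Let $y\in\R^d$, and let $\Delta$ be a centered random vector with $\E\nm\Delta^2=v<\infty$. Then
\[
\psi\big(y-\gamma\E h_k(y+\Delta)\big)\le q\,\psi(y)+\gamma\frac{\omega(r)}r\,v .
\]
\end{lemma}
\begin{proof}
Define $\phi$ by $\phi(0)=0$ and $\nabla\phi(x)=h_k(x)-\mu x$. It is convex, nonnegative and $(L-\mu)$-smooth. Let $\tilde\phi(z)=\E\phi(z+\Delta)$.

For fixed $z$, the function $x\mapsto\phi(z+x)-\phi(x)$ is nonnegative at $0$, and its Hessian has norm at most $\omega(\nm z)$ everywhere. As $\Delta$ is centered, Taylor's formula gives
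\[
\tilde\phi(z)-\tilde\phi(0)\ge-\tfrac12\omega(\nm z)\,v .
\]

Put $\gamma'=\gamma/q$, so that $\gamma'(L-\mu)\le1$, and take $z=y-\gamma'\nabla\tilde\phi(y)$. Then $y-\gamma\E h_k(y+\Delta)=qz$. Smoothness and convexity of $\tilde\phi$ give
\[
\tilde\phi(z)-\tilde\phi(0)\le\ip{\nabla\tilde\phi(y)}z+\frac{\nm{z-y}^2}{2\gamma'}=\frac{\nm y^2-\nm z^2}{2\gamma'} .
\]
Hence $\nm z^2\le\nm y^2+\gamma'\omega(\nm z)v$.

Let $A=r+\psi(z)\ge\max(r,\nm z)$. By A1, $\omega(\nm z)\le\omega(A)\le A\,\omega(r)/r$. Therefore
$A^2\le(r+\psi(y))^2+A\gamma'v\,\omega(r)/r$, which implies $\psi(z)\le\psi(y)+\gamma'v\,\omega(r)/r$. Finally, $\psi(qz)\le q\psi(z)$ by convexity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Let $y_t=(\E\psi(Y_t^{(k)}))_k$. Apply Lemma~\ref{lem:step} conditionally on $X_0$. With \eqref{eq:Y} and the convexity of $\psi$, it gives
\[
y_{t+1}\le W\Big(qy_t+\gamma\frac{\omega(r)}rv_t\Big).
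\]
By stationarity, $y_0=(\E\psi(X_t^{(k)}))_k$. Jensen's inequality and $\nabla^2\psi\preceq I/r$ then give $y_t\le y_0\le y_t+v_t/(2r)$. Apply Lemma~\ref{lem:renew} with $\alpha=\omega(r)/r$, $\beta=1/(2r)$, $e=0$ and $a=\ell$. We conclude from $\alpha+\beta\ell\le3\ell/(2r)$ and $b\le r\one+y_0$.
\end{proof}

To handle noise that is bounded only at the optimum, define
\[
u_k=\E\nm{X_0^{(k)}}^2,\qquad\delta_k=\E\ip{h_k(X_0^{(k)})}{X_0^{(k)}},\qquad w^\star_k=\E\nm{\varepsilon_1^{(k)}(\ts)}^2 .
\]
By A1, $\mu u\le\delta\le Lu$ and $\E\nm{h_k(X_0^{(k)})}^2\le L\delta_k$.

\begin{lemma}\label{lem:noise}
Let $\chi=4L\delta^0+2L\delta$. Then
\[
w\le4w^\star+\chi,\qquad \bar w+\bar\chi\lesssim\overline{w^\star}+L\overline{\delta^0},\qquad G_\mu\delta\le20L\,G_\mu N_Lw .
\]
\end{lemma}
\begin{proof}
By A3,
$\E\nm{\varepsilon_1^{(k)}(\theta)-\varepsilon_1^{(k)}(\theta')}^2\le L\ip{\nabla f_k(\theta)-\nabla f_k(\theta')}{\theta-\theta'}$.
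Passing from $\ts$ to $\td_k$ and then to $\theta_0^{(k)}$ gives the first claim.

Squaring \eqref{eq:X} gives $\bar u\le\bar u-\frac32\gamma\bar\delta+\gamma^2\bar w$, so $2L\bar\delta\le\frac23\bar w$. With the first claim, this yields $\bar w\le12(\overline{w^\star}+L\overline{\delta^0})$ and the second claim.

For the third, let $y_t=(\E\nm{Y_t^{(k)}}^2)_k$, so that $y_0=u=y_t+v_t$. Fix a client and a time, and drop their indices. Then
\begin{align*}
\E\nm{Y-\gamma\E[h(X)\mid X_0]}^2
&\le y-2\gamma\delta+2\gamma\E\ip{h(X)}{X-Y}+\gamma^2L\delta\\
&\le y-\tfrac54\gamma\delta+4\gamma Lv\ \le\ qy-\tfrac14\gamma\delta+4\gamma Lv .
\end{align*}
We used $2\ip hz\le\nm h^2/(4L)+4L\nm z^2$, $\gamma L\le\frac12$ and $\delta\ge\mu y$. By \eqref{eq:Y} and Jensen's inequality, Lemma~\ref{lem:renew} applies with $\alpha=4L$, $\beta=1$, $e=\delta/4$ and $a=L$. Its conclusion $Q\ge0$ is the claim.
\end{proof}

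\subsection{Lower Bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Assume $\sS>0$, and put $r=\sS/2$ and $\ell=\ell(r)$. Let $V=\ninf{N_\mu\sigma^2}$ and $J=\ell\ninf{G_\mu N_\ell\sigma^2}$. By \eqref{eq:S}, $V+J>r^2$.

Suppose that $V\ge r^2/12$. Take $f_k(\theta)=\mu\theta^2/2$ on $\R$, with additive $\mathcal N(0,\sigma_k^2)$ noise. The vector of stationary variances is $\gamma^2\sum_sq^{2(s-1)}(W^s)^{\circ2}\sigma^2$, so $\err_\infty^2\ge V/2$ by Lemma~\ref{lem:mat}(c).

From now on $V<r^2/12$, and so $J>\frac{11}{12}r^2$. Since $J\le\ell V/\mu$, we have $\ell>11\mu$ and $\omega(r)\ge\ell/2$.

\emph{Step 1: the objective.}
Convolve $|\cdot|$ with a smooth even probability density that is supported in $[-\frac12,\frac12]$ and constant near $0$. The result $\varphi$ is convex and even, is quadratic near $0$, and equals $|\cdot|$ outside $[-\frac12,\frac12]$. Set
\[
\Gamma(x,y)=\varphi\Big(\sqrt{x^2+(1+y)^2}\Big)-1-y .
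\]
This function is convex and $C^\infty$, with $\nabla\Gamma(0,0)=0$. Its second and third derivatives are bounded in operator norm by a universal $C_0$, because outside a disk it is a Euclidean distance minus an affine function. With $c_0=\min(\frac1{12},\frac1{2C_0})$, give every client the objective
\[
f(x,y)=\frac\ell4x^2+\frac\mu2y^2+c_0\ell r^2\,\Gamma(x/r,y/r).
\]
Then $\ts=0$ and $\mu I\preceq\nabla^2f\preceq\ell I$. Between two points at distance $t$, the Hessian changes by at most
\[
c_0C_0\ell\min(1,t/r)\le\omega(r)\min(1,t/r)\le\omega(t).
\]
So A1 holds. Client $k$ receives additive $\mathcal N(0,\sigma_k^2)$ noise in the first coordinate only.

Dividing the iterates and the $\sigma_k$ by $r$, we may take $r=1$. For $y\ge0$, we have $|\partial_x\Gamma|\le|x|$ and
\begin{equation}\label{eq:force}
-\partial_y\Gamma=1-\Big(1+\frac{x^2}{(1+y)^2}\Big)^{-1/2}\ge\frac1{10}\min(x^2,1)\,\mathbb I\{y\le1\}.
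\end{equation}
The second coordinates follow $y_{t+1}=W(qy_t-\gamma c_0\ell\,\partial_y\Gamma)$. Started at $0$, they stay nonnegative. Hence $y\ge0$ under $\pi_\gamma$, and
\begin{equation}\label{eq:Ey}
\E y=c_0\ell\,G_\mu\E[-\partial_y\Gamma].
\end{equation}

\emph{Step 2: the first coordinate is nearly Gaussian.}
Take a stationary run indexed by $\mathbb Z$. Unrolling the first coordinates gives $x_t=z_t+e_t$, where $z_t$ is a linear function of the noise and
\[
e_t=-c_0\ell\gamma\sum_{s\ge1}(1-\gamma\ell/2)^{s-1}W^s\,\partial_x\Gamma(x_{t-s},y_{t-s}).
\]
The vector $z_t$ is centered Gaussian, with variances
\[
v=\gamma^2\sum_{s\ge1}(1-\gamma\ell/2)^{2(s-1)}(W^s)^{\circ2}\sigma^2,\qquad N_\ell\sigma^2\le v\le N_\mu\sigma^2\le\tfrac1{12}\one .
\]
Let $E=(\E[e_{t,k}^2])_k$. The matrix $M=\frac\ell2G_{\ell/2}$ is stochastic and commutes with $G_\mu$. Jensen's inequality and $|\partial_x\Gamma|\le|x|$ give $E\le8c_0^2M(v+E)$. Applying $G_\mu$, we obtain
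\begin{equation}\label{eq:E}
\ninf{G_\mu E}\le16c_0^2\ninf{G_\mu v}\le\tfrac18\ninf{G_\mu v}.
\end{equation}

\emph{Step 3: the second coordinate drifts.}
If $\ninf{\E y}>1/48$, we are done. Otherwise $\mathbb P(y_k>1)\le1/48$ for all $k$. Since $\E z_k^4=3v_k^2$,
\[
\E\big[\min(z_k^2,1)\mathbb I\{y_k\le1\}\big]\ge v_k-3v_k^2-\sqrt{3v_k^2/48}\ge v_k/2 .
\]
Moreover $\min(z_k^2,1)\le2\min(x_k^2,1)+2e_k^2$. By \eqref{eq:force}, $\E[-\partial_y\Gamma]\ge\frac1{10}(v/4-E)$. Now \eqref{eq:Ey} and \eqref{eq:E} give
\[
\ninf{\E y}\ge\frac{c_0\ell}{80}\ninf{G_\mu v}\ge\frac{c_0J}{80}\ge\frac{c_0}{90}.
\]
In the original units, $\err_\infty\gtrsim r$ in all cases.
\end{proof}

\section{NON-ASYMPTOTIC ANALYSIS}\label{app:na}

\subsection{Error of the Worst Client}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} The noiseless problem $f_k(\theta)=\mu\theta^2/2$ gives $\Err_t(D)\ge q^tD$. By Propositions~\ref{prop:det} and~\ref{prop:lower}, some problem in the class has $\err_\infty\gtrsim\sS+\sB$. Start it at $\ts$ and apply \eqref{eq:transfer}.

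\emph{Upper bound.} By \eqref{eq:transfer} and Proposition~\ref{prop:det}, it suffices to show that $\ninf u^{1/2}\lesssim\sS+\sB$. Propositions~\ref{prop:var} and~\ref{prop:bias} give, for every $r>0$ and $\ell=\ell(r)$,
\begin{equation}\label{eq:u}
\ninf u^{1/2}\le\Psi_\ell(w)^{1/2}+r+\frac3{2r}\Psi_\ell(w).
\end{equation}
Under A4(a) we have $w\le\sigma^2$. Letting $r\downarrow\sS$ gives $\ninf u^{1/2}\le\frac72\sS$.

Now assume A4(b), with $\vartheta:=\gamma^2L^2\sZ\le1/160$. Take any
\[
r>\sS+\sB+(\vartheta\ninf u)^{1/2}.
\]
Then $\Psi_\ell(\sigma^2)\le r^2$. By Lemma~\ref{lem:mat}(d), $\gamma\overline{\sigma^2}/(\mu m)\le r^2$. Lemma~\ref{lem:noise} and \eqref{eq:avgdet} then give $\gamma\bar\chi/(\mu m)\lesssim r^2$.

We bound the two parts of $\Psi_\ell(w)$, using $w\le4\sigma^2+\chi$ and Lemma~\ref{lem:mat}(d). By Proposition~\ref{prop:det}, $\ninf\chi\lesssim L^2(\sB^2+\ninf u)$. Hence
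\[
\ninf{N_\mu w}\le4r^2+\frac{\gamma\bar\chi}{\mu m}+2\gamma^2\sZ\ninf\chi\lesssim r^2 .
\]
Let $J=\ell\ninf{G_\mu N_\ell w}$. Proposition~\ref{prop:det}, Lemma~\ref{lem:noise} and $N_L\le N_\ell$ give
$\ell\ninf{G_\mu\chi}\le CL^2\sB^2+40L^2J$. The matrix $M$ of Lemma~\ref{lem:mat}(d) commutes with $G_\mu$, so
\[
J\le4r^2+\frac{\gamma\bar\chi}{\mu m}+2\gamma^2\sZ\,\ell\ninf{G_\mu\chi}\le Cr^2+80\vartheta J .
\]
Thus $\Psi_\ell(w)\lesssim r^2$, and \eqref{eq:u} gives $\ninf u^{1/2}\le C_2r$ for a universal $C_2$. Let $r$ decrease to its lower limit. If $C_2\sqrt\vartheta\le\frac12$, we obtain $\ninf u^{1/2}\le2C_2(\sS+\sB)$.
\end{proof}

\subsection{Total Error}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Put $A_0=\gamma\bar w/(\mu m)$ and $A_1=\frac{\gamma^2}m\sum_k\mathsf z_kw_k$. By Lemma~\ref{lem:mat}(d), $\overline{N_aw}\le\frac\mu aA_0+A_1$. Take any $r>0$ with
\[
r^2>A_0+A_1+\min\{\kappa A_1,\ K_3^2A_1^2/\mu^2\}.
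\]
Whichever term attains the minimum, $\omega(r)A_1/\mu\le r^2$. Averaging Proposition~\ref{prop:bias} over the clients therefore gives
\[
\bar b\le r+\frac2r\Big(A_0+\frac{\ell(r)}\mu A_1\Big)\le5r .
\]
In particular, $\nm{P\,\E X_0}^2\le25mr^2$.

Taking expectations in \eqref{eq:X} gives $(I-W)\E X_0=-\gamma W\E h(X_0)$. Hence
\[
\nm{(I-P)\E X_0}^2\le(\gamma L\Lambda/2)^2\,m\bar u\le m\bar u/4 .
\]
With Proposition~\ref{prop:var}, we get $\bar u\le A_0+A_1+25r^2+\bar u/4$, so $\bar u\le35r^2$. Let $r$ decrease to its lower limit and add the bound of Lemma~\ref{lem:energy}:
\[
\E_{\pi_\gamma}\nm{\Theta-\Ts}^2\lesssim\gamma^2\kappa\Lambda^2\zeta_\star^2+mA_0+mA_1\min\Big\{\kappa,\ 1+\frac{K_3^2A_1}{\mu^2}\Big\}.
\]
By Lemmas~\ref{lem:noise} and~\ref{lem:energy}, $m\bar w\lesssim\tau_2^2+\gamma^2L^2\Lambda^2\zeta_\star^2$. It follows that $mA_0\lesssim\gamma\tau_2^2/(\mu m)+\gamma^2\kappa\Lambda^2\zeta_\star^2$ and $mA_1\lesssim\mathcal V$. Under A4(a), $w\le\sigma^2$ gives the second choice of $\mathcal V$. Finally, coupling with a stationary run through Lemma~\ref{lem:coupling} gives
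\[
\E\nm{\Theta_t-\Ts}^2\lesssim q^t\nm{\Theta_0-\Ts}^2+\E_{\pi_\gamma}\nm{\Theta-\Ts}^2 .\qedhere
\]
\end{proof}

\subsection{Iteration Complexity}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
The $k$-th row sum of $(W^s)^{\circ2}$ is $(W^{2s})_{kk}$.

\emph{Ring.} The eigenvalues are $\lambda_j=(1+2\cos(2\pi j/m))/3$, so $(W^{2s})_{kk}\asymp1/m+s^{-1/2}$. The bound $\ninf{W^s-P}\le\min\{2,(\sum_{j\ne0}\lambda_j^{2s})^{1/2}\}$ gives $\sT\lesssim\min(\gamma m^2,1/\mu)$. Testing with $g_k=(\cos\frac{2\pi jk}m,\sin\frac{2\pi jk}m)$ shows that $\sH^2=\nm{R_\mu R_L}$. This has order $1/((\nu+\mu)(\nu+L))$ with $\nu=1/(\gamma m^2)$. Hence
\[
\Psi_a\asymp\frac{\gamma\sigma^2}\mu\Big(\frac1m+\sqrt{\gamma a}\Big),\qquad
\sB\asymp\zeta\min\Big\{\sqrt\kappa\,\gamma m^2,\ m\sqrt{\gamma/\mu},\ 1/\mu\Big\}.
\]

\emph{Expander.} We have $0\le(W^{2s})_{kk}-1/m\le\rho_0^{2s}$ and $(W^2)_{kk}\ge1/d_0$. Also $\sH^2\le\nm{R_\mu R_L}\lesssim\gamma^2$. Orthonormal vectors $g_k$ give
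\[
\sH^2\ge\tfrac1m\operatorname{tr}(R_\mu R_L)\ge\tfrac{\gamma^2}{4m}(\operatorname{tr}W^2-1)\gtrsim\gamma^2 .
\]
From $\ninf{W^s-P}\le\min(2,\sqrt m\rho_0^s)$ we get $\sT\lesssim\min(\gamma\log m,1/\mu)$. Conversely, at most $m/2$ clients can be reached from a given one within $n=\lfloor\log(m/2)/\log(d_0+1)\rfloor$ steps. Testing \eqref{eq:cesaro} on their indicator gives $2\sT\ge\frac\gamma2\sum_{s\le n}q^{s-1}$. Hence
\[
\Psi_a\asymp\frac{\gamma\sigma^2}\mu\Big(\frac1m+\gamma a\Big),\qquad
\sB\asymp\zeta\big(\gamma\sqrt\kappa+\min\{\gamma\log m,1/\mu\}\big).
\]

\emph{Conclusion.} If $\Err_t(D)\le\epsilon$, Theorem~\ref{thm:main} gives $q^t\le\epsilon/D\le\frac14$. Therefore $t\gtrsim\log(D/\epsilon)/(\gamma\mu)$ and $\sS+\sB\lesssim\epsilon$. Conversely, a number of iterations of this order suffices when $\sS+\sB\le\epsilon/(2C)$.

The condition $\Psi_{\ell(r)}\le r^2$ follows from $\sS<r$ and implies $\sS\le r$. Also $\ell(r)\asymp\ell(\epsilon)=\mu\kappa_\epsilon$ when $r\asymp\epsilon$. Solving these conditions and $\gamma\le1/(2L)$ for $1/(\gamma\mu)$ gives the stated expressions. When $\zeta>0$, the assumption on $\hat\zeta$ excludes the branch $1/\mu$ in $\sB$.
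\end{proof}

\section{USEFUL RESULTS ON MATRICES}\label{app:mat}

The matrix $aG_a$ is symmetric and stochastic, and $G_a=\gamma W(I-(1-\gamma a)W)^{-1}$. The entries of $N_a$ are nonincreasing in $a$.

\begin{lemma}\label{lem:mat}
Let $a\in[\mu,L]$ and $w\in\R^m_+$.
\begin{itemize}
\item[(a)] On an eigenvector of $W$ with eigenvalue $\lambda$, the matrix $R_a$ vanishes if $\lambda\in\{0,1\}$. Otherwise it acts as $1/(\nu+a)$, where $\nu=(1-\lambda)/(\gamma\lambda)$ is positive or at most $-4L$. Moreover,
\begin{gather*}
R_\mu R_a\succeq\tfrac34R_\mu R_L\succeq0,\qquad R_\mu-R_a=(a-\mu)R_\mu R_a,\\
\nm{R_a}\le\ninf{R_a}\le2\min(\sT,1/a).
\end{gather*}
\item[(b)] If $n\ge\max(1,4\sT/\gamma)$, then $\ninf{\frac1n\sum_{s=1}^nq^sW^sw}\le\bar w+\frac12\ninf w$.
\item[(c)] $\ninf{N_\mu w}\le2\ninf{\gamma^2\sum_{s\ge1}q^{2(s-1)}(W^s)^{\circ2}w}$.
\item[(d)] $0\le\overline{N_aw}-\frac{\gamma\bar w}{am}\le\frac{\gamma^2}m\sum_k\mathsf z_kw_k$. Also $N_a\le\frac\gamma{am}P+2\gamma^2\sZ M$, for a stochastic matrix $M$ that commutes with $W$.
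\end{itemize}
\end{lemma}
\begin{proof}
(a) The eigenvalues come from summing a geometric series, and $\lambda<0$ gives $\nu\le-2/\gamma\le-4L$. The first two displayed relations follow eigenvalue by eigenvalue. Symmetry gives $\nm{R_a}\le\ninf{R_a}$. The last bound follows from $R_a=G_a-P/a=R_\mu(I-(a-\mu)G_a)$.

(b) This follows from
\begin{equation}\label{eq:cesaro}
\Big\lVert\gamma\sum_{s=1}^nq^{s-1}(W^s-P)\Big\rVert_\infty=\ninf{R_\mu(I-q^nW^n)}\le2\sT .
\end{equation}

(c) Let $c_s=\gamma^2(W^s)^{\circ2}w$ and $c'=\sum_sq^{2(s-1)}c_s$. By Jensen's inequality, $c_{i+j}\le W^jc_i$. The identity
$q^{s-1}=q^{2(s-1)}+(q-q^2)\sum_{i=1}^{s-1}q^{2(i-1)}q^{s-i-1}$ then gives
\[
N_\mu w\le c'+(q-q^2)\sum_{j\ge1}q^{j-1}W^jc' .
\]
The maximum norm of the right side is at most $(1+q)\ninf{c'}$.

(d) The $k$-th column sum of $(W^s)^{\circ2}$ is $(W^{2s})_{kk}\ge1/m$, which gives the first claim. Using $(W^s)_{kj}\le\eta_s+1/m$ twice, we get $(W^s)^{\circ2}\le P/m+\eta_s(W^s+P)$. Take $M=\frac1{2\sZ}\sum_sq^{s-1}\eta_s(W^s+P)$, or $M=P$ if $\sZ=0$.
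\end{proof}

\end{document}
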